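# Optimal Shortfall Exponents in Smooth Parametric Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who must learn the parameter of an i.i.d. market falls behind one who knows it by a power of the sample size $n$. We ask how improbable a shortfall by a given power can be made, and whether the Bayes strategy does best.

We find the optimal exponent of this probability when the Fisher information is nonsingular and the log densities and log-optimal payoffs have three derivatives with moments of all orders. One strategy attains the exponent at every parameter and every level of shortfall. Apart from one boundary level and a Lebesgue null set of parameters, no strategy improves on it. For portfolios it is an explicit function of the canonical correlations between the score and the relative returns. Unless each correlation is 0 or 1, the Bayes strategy for a regular prior has a strictly worse exponent at every level beyond the typical one. The optimal exponent is also obtained for coding with side information and for prediction with exp-concave losses.

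## 1. Introduction

The log-optimal portfolio gives the largest growth rate of wealth in a market whose distribution is known, see Kelly [16], Algoet and Cover [1]. Suppose instead that the returns are drawn independently from an unknown member $P_\theta$ of a smooth $d$-parameter family. Let $S_n^*$ be the wealth after $n$ days of a log-optimal investor who knows $\theta$, and let $S_n$ be the wealth of an investor who does not. Barron and Cover [2] bound the loss in growth by a Kullback-Leibler number. Clarke and Barron [5, Proposition 3.D] use their expansion of that number to show that the Bayes strategy keeps $S_n$ above a constant multiple of $n^{-d/2}S_n^*$, except on an event of small probability.

That guarantee concerns one level of shortfall and one strategy. Here we ask, for every $a$, how small

$$P_\theta\,(S_n\le n^{-a}S_n^*)$$

can be made, and whether the Bayes strategy makes it that small.

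Let $r_1,\dots,r_d\in[0,1]$ be the squared canonical correlations between the score of the family and the returns of the stocks held, measured relative to the optimal portfolio. We show that, for $\lambda>0$, the best order of $E_\theta(S_n^*/S_n)^\lambda$ is $n^{\Lambda(\lambda)}$, where

$$\Lambda(\lambda)=\frac12\sum_{i=1}^d\frac{\lambda(1+\lambda)\,r_i}{1+\lambda r_i}.\tag{1}$$

The best shortfall probability is $n^{-\Lambda^*(a)+o(1)}$, where $\Lambda^*$ is the Legendre transform of $\Lambda$. These bounds are attained at every $\theta$. They cannot be improved except on a null set of $\theta$ or at one boundary value of $a$, see Theorem 4.1.

Formula (1) has a simple reading. Let $Z_1,\dots,Z_d$ be independent standard normal variables and put

$$G_n=\frac d2\log n-\frac12\sum_{i=1}^d\Big(\sqrt{r_i}\,Z_i+\sqrt{(1-r_i)\log n}\Big)^2 .$$

Then $Ee^{\lambda G_n}=n^{\Lambda(\lambda)}\prod_i(1+\lambda r_i)^{-1/2}$. Thus, as far as exponential moments are concerned, a noncentral chi-square replaces the central chi-square of [5]. The central one is recovered when every $r_i=1$, as in a horse race.

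The Bayes strategy is not optimal. Suppose the prior is regular and some $r_i$ lies strictly between 0 and 1. Then the Bayes exponent is strictly smaller than $\Lambda^*(a)$ for every $a>\frac12\sum r_i$, and the high moments of $S_n^*/S_n$ grow faster than every power of $n$, see Theorem 4.2.

The two ends of the curve are known in substance. As $\lambda\to0$, the ratio $\Lambda(\lambda)/\lambda$ tends to $\frac12\sum r_i$, the coefficient obtained by summing the risks of an efficient estimator; Browne and Whitt [4] study this cost of learning in particular markets. As $\lambda\to\infty$, it tends to half the number of nonzero $r_i$. This is the charge of one half per dimension paid by universal portfolios, see Cover [6], Cover and Ordentlich [7]. When all $r_i=1$ the ends coincide, in agreement with the Rényi redundancies of Hayashi [15] and of Yagli, Altuğ and Verdú [21].

To our knowledge the curve between the ends, its converse, and the failure of the Bayes strategy are new. Shortfall probabilities have been optimized on the scale of $n$ rather than $\log n$, for instance by Hata, Nagai and Sheu [14]. Frey, Manton and Zhu [12] give high probability regret bounds for stochastic prediction, which do not resolve the scale of $\log n$. Fan and Glynn [10] show that bandit rules which are optimal in the mean have heavy regret tails. There the cause is limited exploration, whereas here everything is observed.

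Section 2 fixes notation, and section 3 gives three applications. The conditions and theorems are in section 4. Section 5 states two approximations, from which the theorems are deduced in section 6. The appendices prove the approximations and four lemmata.

The proof uses recursive estimators of the type studied by Sakrison [18], applied to the product of the likelihood and a power of the wealth. Their exponential moments are found from a Riccati equation, as in the risk-sensitive control of Whittle [20]. The converse has the almost everywhere form introduced by Rissanen [17]. It uses the prequential law of Dawid [8], in which each observation is drawn from the current estimate; compare Fong, Holmes and Walker [11].

## 2. Notation

Let $\Theta\subset\mathbf R^d$ be open, and let $p_\theta$, $\theta\in\Theta$, be strictly positive densities with respect to a sigma finite measure. Under $P_\theta$, the observations $X_1,X_2,\dots$ are independent with density $p_\theta$. We write $X^n=(X_1,\dots,X_n)$. Inequalities between symmetric matrices refer to quadratic forms, and $\mathbf 1$ is the identity matrix.

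Let $\mathcal G$ be a set of nonnegative measurable functions, called *payoffs*, which is closed under countable convex combinations. A *strategy* selects the payoff for day $n$ as a measurable function of $X^{n-1}$, and its wealth is multiplied by the value of that payoff at $X_n$. Initial wealth is 1, and strategies do not depend on the horizon. Dividing the initial wealth among countably many strategies gives another strategy.

A positive finite payoff $g_0$ is *log-optimal* for a density $p$ if it satisfies the Kuhn-Tucker condition

$$\int p\,\frac{g}{g_0}\le1\qquad\text{for all }g\in\mathcal G.\tag{2}$$

Let $g_\theta$ be log-optimal for $p_\theta$, and let $S_n^*=\prod_{i\le n}g_\theta(X_i)$. The *regret* of a strategy is $L_n=\log(S_n^*/S_n)$. A *Bayes strategy* uses on day $n+1$ a payoff $\hat g_n$ which is log-optimal for the predictive density $\hat p_n$ given $X^n$. Its wealth and regret are $\hat S_n$ and $\hat L_n$.

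With gradients taken in $\theta$, put $s=\nabla\log p_\theta(X)$ and $\zeta=\nabla\log g_\theta(X)$, and let

$$I=E_\theta\, ss^T,\qquad K=E_\theta\,\zeta s^T,\qquad V=E_\theta\,\zeta\zeta^T .$$

By Lemma C.1, $K$ is symmetric and $KI^{-1}K\le V\le K$. At a given $\theta$ we can therefore choose *standard coordinates*, in which $I=\mathbf 1$ and $K=\mathrm{diag}(r_i)$. The diagonal entries $v_i$ of $V$ then satisfy $r_i^2\le v_i\le r_i\le1$. Define

$$\Lambda(\lambda)=\frac12\operatorname{tr}\big[(I+\lambda K)^{-1}(\lambda K+\lambda^2V)\big]=\frac12\sum_i\frac{\lambda r_i+\lambda^2v_i}{1+\lambda r_i},\tag{3}$$

$$\Lambda^*(a)=\sup_{\lambda\ge0}\,[\lambda a-\Lambda(\lambda)].$$

The function $\Lambda$ is convex, and its slope runs from

$$a_0=\frac12\sum_i r_i\qquad\text{to}\qquad a_\infty=\frac12\sum_{r_i>0}\frac{v_i}{r_i}.$$

So $\Lambda^*$ vanishes up to $a_0$, is positive and finite on $(a_0,a_\infty]$, and is infinite beyond $a_\infty$.

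Finally, in standard coordinates, let $N=V-K^2$, with eigenvalues $\nu_i$. This is the covariance of $\zeta-Ks$, the part of the payoff gradient which is uncorrelated with the score. The dependence of these quantities on $\theta$ is suppressed.

## 3. Applications

*A. Portfolio Selection.*

Let $X$ be the vector of returns of $k$ stocks, and let $\mathcal G$ consist of the functions $b^Tx$ with $b$ in the simplex. Write $g_\theta(x)=b(\theta)^Tx$, assumed positive. For each stock held, let $R_j=X_j/b(\theta)^TX$.

**Proposition 3.A:** Suppose the densities satisfy assumptions 2 and 3 of section 4. Suppose also that $b(\theta)$ is three times continuously differentiable and that the set of stocks held is locally constant. Then Theorem 4.1 holds with $\Lambda$ given by (1), the $r_i$ are the squared canonical correlations between $s$ and the $R_j$, and $\nu_i=r_i(1-r_i)$. If $m$ is the number of nonzero $r_i$, then $m\le\min(d,k-1)$ and

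$$a_\infty=\frac m2,\qquad \Lambda^*\Big(\frac m2\Big)=\frac12\sum_{r_i>0}\frac{1-r_i}{r_i}.$$

**Proof:** The derivatives of $\log g_\theta$ are polynomials in the $R_j$, and $0\le R_j\le1/b_j$. So the payoffs satisfy assumption 2.

For each stock held, $E_\theta R_j=1$. Differentiating gives $E_\theta R_js=E_\theta R_j\zeta$. Also $\zeta=\sum_j(R_j-1)\nabla b_j$, because $\sum_j b_j=1$. Hence $\zeta$ is the orthogonal projection of $s$ on the span of the $R_j-1$, a space of dimension at most $k-1$. It follows that $V=K$ and that the eigenvalues of $I^{-1}K$ are the squared canonical correlations. The formulas now follow from (3). □

The exponent therefore jumps at $m/2$. A shortfall by a larger power can be made less likely than every power of $n$. For almost every $\theta$, a shortfall by a smaller power has probability at least $n^{-\Lambda^*(m/2)-o(1)}$, whatever the strategy. If the nonzero $r_i$ all equal $r$, then

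$$\Lambda^*(a)=\frac1{2r}\Big(\sqrt{m(1-r)}-\sqrt{m-2a}\Big)^2,\qquad \frac{mr}2\le a\le\frac m2 .$$

For example, take a race between two horses in which stakes are returned after a tie. Let the returns $(2,0)$, $(1,1)$, $(0,2)$ have probabilities $\theta^2$, $2\theta(1-\theta)$, $(1-\theta)^2$. Then

$$r=\frac{2\theta(1-\theta)}{\theta^2+(1-\theta)^2},$$

which is $1/2$ when $\theta(1-\theta)=1/6$. At such a $\theta$, a Bayes investor with a beta prior typically has $\hat S_n=n^{-1/4+o(1)}S_n^*$. By Theorem 4.2, that investor falls below $n^{-7/16}S_n^*$ with probability at least $n^{-1/16-o(1)}$. For the strategy of Theorem 4.1 the probability is at most $n^{-1/8+o(1)}$.

*B. Source Coding with Side Information.*

Let $X=(U,Y)$, with $Y$ in a finite alphabet. The symbol $Y_n$ is to be coded using $U_n$ and all earlier pairs. Take $\mathcal G$ to be the conditional mass functions, and $g_\theta=p_\theta(y\mid u)$. Then $L_n$ is the excess ideal codelength over that of the code which knows $\theta$.

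**Proposition 3.B:** Under assumptions 2 and 3, Theorem 4.1 holds with $\Lambda$ given by (1), where $K$ is the Fisher information in $Y$ given $U$ and the $r_i$ are the eigenvalues of $I^{-1}K$.

**Proof:** Condition (2) holds with equality. Since $s-\zeta$ is a function of $U$ and $E_\theta(\zeta\mid U)=0$, we have $K=V$. □

Here our estimator for the moment of order $\lambda$ climbs the criterion

$$\sum_i\big[\log p_\theta(U_i)+(1+\lambda)\log p_\theta(Y_i\mid U_i)\big].$$

Bouchard and Triggs [3] proposed such criteria as a compromise between generative and discriminative training. The proposition shows that they have a role even when the model is correct.

*C. Prediction with Exp-Concave Loss.*

Let actions $b$ range over a compact convex subset of $\mathbf R^k$. Suppose the loss $\ell(b,x)$ is integrable and continuous in $b$, and that $e^{-\gamma\ell(b,x)}$ is concave in $b$ for some $\gamma>0$. Let $b(\theta)$ minimize the expected loss.

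**Proposition 3.C:** Suppose assumptions 2 and 3 hold with $\log g_\theta=-\ell(b(\theta),\cdot)$. Then Theorem 4.1 holds with $\log(S_n^*/S_n)$ replaced by the cumulative loss in excess of that of $b(\theta)$, and with (3) computed from $\zeta=-\nabla\ell(b(\theta),X)$.

**Proof:** Suppose first that $\gamma=1$. Let $\mathcal G$ consist of the nonnegative measurable functions dominated by some $e^{-\ell(b,\cdot)}$. A mixture of payoffs is dominated by the payoff of the average action, so $\mathcal G$ is closed under mixtures. For $g\in\mathcal G$ and $0<\varepsilon<1$, optimality of $b(\theta)$ gives $E_\theta\log(1-\varepsilon+\varepsilon g/g_\theta)\le0$. Dividing by $\varepsilon$ and using Fatou's lemma gives (2).

For general $\gamma$, apply this to $\gamma\ell$. Formula (3) is unchanged when $(\lambda,K,V)$ is replaced by $(\lambda/\gamma,\gamma K,\gamma^2V)$. □

For instance, let $d=1$, and predict a bounded scalar of variance $\sigma^2$ under squared error. The regret, in units of $2\sigma^2$, obeys (1) with $r$ equal to the efficiency of the sample mean.

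## 4. Statement of Conditions and of the Main Result

**Assumption 1:** Each $p_\theta$ has a log-optimal payoff $g_\theta$.

**Assumption 2:** For each $x$, the functions $\log p_\theta(x)$ and $\log g_\theta(x)$ are three times continuously differentiable in $\theta$. Each point of $\Theta$ has a neighbourhood $\mathcal N$ on which their partial derivatives of orders one to three are bounded in absolute value by a measurable function $B(x)\ge1$ satisfying

$$\sup_{\eta\in\mathcal N}E_\eta B(X)^q<\infty\quad\text{for every }q.$$

The requirement on the densities holds for lognormal returns, and for smooth positive families on a finite alphabet. Since $\Theta$ need not be connected, the points at which a stock enters or leaves the portfolio may be left out of it.

**Assumption 3:** The matrix $I$ is positive definite throughout $\Theta$.

No global identifiability condition is needed for the main result, which is the following.

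**Theorem 4.1:** Let assumptions 1, 2 and 3 hold.

(i) Let $\mathcal L$ be any countable dense subset of $(0,\infty)$. There is a strategy such that, for every $\theta\in\Theta$, every $\lambda\in\mathcal L$ and every real $a$,

$$E_\theta(S_n^*/S_n)^\lambda=O\big(n^{\Lambda(\lambda)}\big),\tag{4}$$

$$\limsup_{n\to\infty}\frac{\log P_\theta(S_n\le n^{-a}S_n^*)}{\log n}\le-\Lambda^*(a).\tag{5}$$

(ii) Consider any strategy. For each $\lambda>0$, and Lebesgue almost every $\theta$,

$$\liminf_{n\to\infty}\;n^{-\Lambda(\lambda)}E_\theta(S_n^*/S_n)^\lambda>0.\tag{6}$$

For almost every $\theta$, and all $a\ne a_\infty$,

$$\liminf_{n\to\infty}\frac{\log P_\theta(S_n\le n^{-a}S_n^*)}{\log n}\ge-\Lambda^*(a).\tag{7}$$

**Proof:** See section 6.

**Remark:** The null set cannot be removed. An investor who commits half of the initial wealth to $g_\theta$ has regret at most $\log2$ at that $\theta$.

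For the Bayes strategy we need a condition on the prior $W$, which may also charge densities outside the family.

**Assumption 4:** Near $\theta$, the prior has a positive Lipschitz density. For every ball $\mathcal N$ about $\theta$ there is a $c>0$ such that, for large $n$,

$$P_\theta\Big(\int_{\mathcal N^c}p_\eta(X^n)\,W(d\eta)>e^{-cn}p_\theta(X^n)\Big)\le e^{-cn}.$$

By Markov's inequality, the second part holds whenever $\theta$ can be tested against $\mathcal N^c$ with uniformly exponentially small errors, as in Schwartz [19].

Let $\lambda_c=1/(2\sqrt{\max_i\nu_i})$, and define

$$\hat\Lambda(\lambda)=\lambda a_0+\frac14\sum_i\Big(1-\sqrt{1-4\lambda^2\nu_i}\Big),\qquad \hat\Lambda^*(a)=\sup_{0\le\lambda\le\lambda_c}[\lambda a-\hat\Lambda(\lambda)].$$

**Theorem 4.2:** Let assumptions 1, 2 and 3 hold, and let assumption 4 hold at $\theta$. For any Bayes strategy, $(\hat L_n-a_0\log n)/\sqrt{\log n}$ converges in distribution to a normal law with mean zero and variance $\operatorname{tr}N$. If $N\neq0$, then for every $a>a_0$,

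$$\liminf_{n\to\infty}\frac{\log P_\theta(\hat S_n\le n^{-a}S_n^*)}{\log n}\ \ge\ -\hat\Lambda^*(a)\ >\ -\Lambda^*(a),\tag{8}$$

and for $\lambda>\lambda_c$ the moment $E_\theta(S_n^*/\hat S_n)^\lambda$ grows faster than every power of $n$.

**Proof:** See section 6.

**Remark:** We do not assert equality in the first half of (8). The Bayes strategy may do worse still.

## 5. Two Approximations

For $\mu\ge0$ and $\eta\in\Theta$, put

$$f_\eta=\log p_\eta+\mu\log g_\eta,\qquad H(\eta)=I(\eta)+\mu K(\eta),\qquad\psi_\eta=H(\eta)^{-1}\nabla f_\eta .$$

The *run* $(\mu,t,\eta)$ is the strategy which uses $g_{\theta_n}$ on day $n+1$, where $\theta_0=\dots=\theta_t=\eta$ and

$$\theta_{n+1}=\theta_n+\frac{\psi_{\theta_n}(X_{n+1})}{n+1},\qquad n\ge t.$$

A step which would leave $\Theta$ is skipped. From now on, $S_n$ and $L_n$ denote the wealth and regret of a run.

Fix a closed ball $\mathcal N\subset\Theta$ on which assumption 2 holds, and let $\theta$ lie in the concentric ball of half the radius. We assume that $|\eta-\theta|\le t^{-1/2}$ and $t\ge t_0$, where $t_0$ is large in terms of $\mathcal N$ and $\mu$. Put

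$$\delta_n=n^{-2/5},\qquad z_n=\sqrt n\,(\theta_n-\theta),\qquad \chi_n=1\{B(X_{n+1})\le n^{1/10}\},$$

$$\Omega_n=\{\chi_j=1\text{ and }|\theta_{j+1}-\theta|\le\delta_{j+1}\text{ for }t\le j<n\},\qquad\Omega_\infty=\bigcap_n\Omega_n .$$

If $\Omega_n$ occurs and $\chi_n=1$, the next step is not skipped. Write $H=H(\theta)$ and $\xi=\psi_\theta(X)=H^{-1}(s+\mu\zeta)$. The covariance of $\xi$ is

$$\Gamma=H^{-1}(I+2\mu K+\mu^2V)H^{-1}\ \ge\ H^{-1}.$$

For real $\lambda$ and symmetric $A$, define

$$T_n=\lambda(L_{n+1}-L_n)+\tfrac12\big(z_{n+1}^TAz_{n+1}-z_n^TAz_n\big),$$

$$\mathcal R(\lambda,A)=\lambda K-A+\operatorname{Cov}_\theta(A\xi-\lambda\zeta).$$

The first approximation evaluates one step of an exponential moment. Its constants do not depend on $n$, $t$, $\eta$ or $\theta$, and they are uniform for bounded $(\lambda,A)$.

**Proposition 5.1:** Let assumptions 1, 2 and 3 hold. On $\Omega_n$ we have $|T_n|\chi_n\le CB(X_{n+1})\delta_n$, and

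$$\log E_\theta\big[e^{T_n}\chi_n\mid X^n\big]=\frac{z_n^T\mathcal R(\lambda,A)z_n+\operatorname{tr}A\Gamma}{2n}+O(n^{-6/5}).$$

**Proof:** Given in appendix A.

Call $(\lambda,A)$ *stable* if $\mathcal R(\lambda,A)=0$ and $\mathcal R(\lambda,A')<0$ for some $A'>A$. Its *rate* is $\kappa=\frac12\operatorname{tr}A\Gamma$. We use three stable pairs.

(a) For any $\mu$, we have $\mathcal R(0,A)=A\Gamma A-A$. So $(0,0)$ is stable, with $A'=\frac12\Gamma^{-1}$.

(b) Let $\lambda=\mu$. Then $A\xi-\lambda\zeta=s-(H-A)\xi$ and $E_\theta\,\xi s^T=\mathbf 1$, so that

$$\mathcal R(\lambda,A)=(H-A)\Gamma(H-A)-(H-A).$$

Hence $A=H-\Gamma^{-1}\ge0$ gives a stable pair, with $A'=H-\frac12\Gamma^{-1}$. Its rate is $\frac12(\operatorname{tr}H\Gamma-d)=\Lambda(\lambda)$.

(c) Let $\mu=0$ and $|\lambda|<\lambda_c$. In standard coordinates, put $J=(\mathbf 1-4\lambda^2N)^{1/2}$. Since $A\xi-\lambda\zeta=(A-\lambda K)s-\lambda(\zeta-Ks)$,

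$$\mathcal R(\lambda,A)=\big(A-\lambda K-\tfrac12\mathbf 1\big)^2-\tfrac14J^2 .$$

Hence $A=\lambda K+\frac12(\mathbf 1-J)$ gives a stable pair, with $A'=A+\frac12J$. Its rate is $\hat\Lambda(\lambda)$, and $A\ge0$ when $\lambda\ge0$.

To a stable pair we attach a law $Q_\theta$ for the whole sequence. For $n\ge t$, on $\Omega_n$, the conditional density of $X_{n+1}$ given $X^n$ is proportional to $p_\theta e^{T_n}\chi_n$. In all other cases it is $p_\theta$. Expectation under $Q_\theta$ is written $E_Q$.

**Corollary 5.1:** Let $(\lambda,A)$ be stable.

(i) On $\Omega_n$,

$$\log\frac{dQ_\theta}{dP_\theta}(X^n)=\lambda(L_n-L_t)+\tfrac12\big(z_n^TAz_n-z_t^TAz_t\big)-\kappa\log\frac nt+O(t^{-1/5}).\tag{9}$$

In particular, if $A\ge0$, then

$$E_\theta\big[e^{\lambda(L_n-L_t)};\Omega_n\big]\le Cn^{\kappa}.\tag{10}$$

(ii) For some $c>0$, $E_Q[e^{c|z_{n+1}|^2};\Omega_n]\le C$. The event $\Omega_n\setminus\Omega_{n+1}$ has probability $O(n^{-q})$ for every $q$, under both $Q_\theta$ and $P_\theta$.

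(iii) Let $\lambda>0$, and let $t$ be fixed and large enough. Suppose a strategy with wealth $S_n'$ and regret $L_n'$ satisfies $\sup_nS_n'/S_n<\infty$, $Q_\theta$-almost surely on $\Omega_\infty$. Then

$$\liminf_{n\to\infty}\;n^{-\kappa}E_\theta\big[e^{\lambda\min(L_n',\,L_n-L_t)};\Omega_n\big]>0.$$

The constants in (i) and (ii), and the threshold for $t$ in (iii), do not depend on $n$, $t$ or $\eta$. They are uniform over compact sets of $(\theta,\lambda,A,A')$ satisfying the stability conditions.

**Proof:** Given in appendix A.

Let $P^\circ$ be the law under which $X_{n+1}$ has conditional density $p_{\theta_n}$ for every $n\ge0$. It depends on the run but not on $\theta$. The second approximation says that the density of $Q_\theta$ with respect to $P^\circ$ is close to a normal kernel in $\theta$.

**Proposition 5.2:** Let assumptions 1, 2 and 3 hold, and let $Q_\theta$ belong to the pair (b). Then

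$$\Delta_n=\log\frac{dQ_\theta}{dP^\circ}(X^n)-\frac d2\log n+\frac12z_n^T\Gamma^{-1}z_n$$

converges to a finite limit, $Q_\theta$-almost surely on $\Omega_\infty$.

**Proof:** Given in appendix B.

## 6. Proof of the Main Theorem

We first construct the strategy, then prove the converse, and then treat the Bayes strategy.

*The strategy.* Choose summable positive numbers $\alpha_\lambda$, $\lambda\in\mathcal L$. For $\lambda\in\mathcal L$, integers $t,j\ge1$, and $\eta\in\Theta\cap j^{-1}\mathbf Z^d$, give the run $(\lambda,t,\eta)$ a share of the initial wealth proportional to

$$\alpha_\lambda\,t^{-2}j^{-d-2}(1+|\eta|)^{-d-1}.$$

These numbers are summable. Let $\bar S_n$ and $\bar L_n$ be the resulting wealth and regret.

Fix $\theta$ and $\lambda\in\mathcal L$. For $t\ge t_0$, put $j_t=\lceil\sqrt d\sum_{i\le t}B(X_i)\rceil$, and let $\eta_t$ be a point of $j_t^{-1}\mathbf Z^d$ nearest to $\theta$. Then

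$$|\eta_t-\theta|\le\Big(\sum_{i\le t}B(X_i)\Big)^{-1}\le\frac1t,\qquad E_\theta\, j_t^{\,q}\le C_q\,t^q.$$

Mark the quantities of the run $(\lambda,t,\eta_t)$ with a superscript $t$. This run has share at least $c\,j_t^{-d-4}$, and $L_t^t\le C$ by the mean value theorem. So, for $t_0\le t\le n$,

$$e^{\lambda\bar L_n}\le C\,j_t^{\,\lambda(d+4)}\,e^{\lambda(L_n^t-L_t^t)}.\tag{11}$$

After time $t$ the run depends on $X^t$ only through $\eta_t$. Hence Corollary 5.1 applies to it conditionally on $X^t$.

Let $F_{t_0}$ be the sure event. For $t>t_0$, let

$$F_t=\bigcup_{t_0\le i<t}\big(\Omega^i_{t-1}\setminus\Omega^i_t\big),$$

the event that one of the earlier runs first fails at time $t$. It is determined by $X^t$, and $P_\theta(F_t)=O(t^{-q})$ for every $q$, by Corollary 5.1(ii).

If $t$ is the last time in $[t_0,n]$ at which $F_t$ occurs, then $\Omega_n^t$ occurs. Use (11) at that time, then (10) for the pair (b), and then the Cauchy-Schwarz inequality. This gives

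$$E_\theta e^{\lambda\bar L_n}\le C\sum_{t=t_0}^nE_\theta\Big[j_t^{\,\lambda(d+4)}e^{\lambda(L_n^t-L_t^t)};F_t\cap\Omega_n^t\Big]\le Cn^{\Lambda(\lambda)}\sum_{t\ge t_0}t^{\lambda(d+4)}P_\theta(F_t)^{1/2}.$$

The series converges, which proves (4). Markov's inequality gives (5), since $\mathcal L$ is dense. Because $\lambda^{-1}\log E_\theta e^{\lambda\bar L_n}$ increases with $\lambda$, we also have

$$E_\theta e^{\lambda\bar L_n}\le n^{\Lambda(\lambda)+o(1)}\qquad\text{for all }\lambda>0.\tag{12}$$

*The converse.* Let $S_n'$ be the wealth of any strategy, and fix $\lambda>0$. Take $\eta\in\Theta$, centre $\mathcal N$ at $\eta$, fix a large $t$, and let $D=\{\theta:|\theta-\eta|<t^{-1/2}\}$. Countably many such balls cover $\Theta$, so it is enough to prove (6) for almost every $\theta\in D$. We use the single run $(\lambda,t,\eta)$, together with the laws $Q_\theta$, $\theta\in D$, of the pair (b).

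By (2), the ratio $S_n'/S_n$ is a nonnegative supermartingale under $P^\circ$. So the event

$$\mathcal E_{n,b}=\Big\{\max_{j\le n}S_j'/S_j>b\Big\},$$

which does not depend on $\theta$, has $P^\circ$-probability at most $1/b$. For any $u$, the definition of $\Delta_n$ and Fubini's theorem give

$$\int_DQ_\theta\Big(\mathcal E_{n,b},\ \sup_j\Delta_j\le u\Big)d\theta\ \le\ e^u\int_{\mathcal E_{n,b}}\int_{\mathbf R^d}n^{d/2}e^{-cn|\theta-\theta_n|^2}d\theta\,dP^\circ\ \le\ \frac{Ce^u}{b}.$$

Let $n\to\infty$, then $b\to\infty$, and then $u\to\infty$. By Proposition 5.2, for almost every $\theta\in D$ we have $\sup_nS_n'/S_n<\infty$, $Q_\theta$-almost surely on $\Omega_\infty$. Corollary 5.1(iii) now gives (6).

To prove (7), consider the strategy with wealth $(S_n'+\bar S_n)/2$. Its regret $Y_n$ satisfies

$$Y_n\le\min(L_n',\bar L_n)+\log2 .$$

So $Y_n$ obeys the upper bound (12). Outside a null set of $\theta$, it also obeys the lower bound (6) for all $\lambda\in\mathcal L$. For such $\theta$ and $\lambda$, Lemma C.3 gives

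$$P_\theta(L_n'\ge a\log n)\ge n^{\Lambda(\lambda)-\lambda\Lambda'(\lambda)-o(1)}\qquad\text{whenever }a<\Lambda'(\lambda).\tag{13}$$

If $a<a_\infty$, let $\lambda$ decrease within $\mathcal L$ to $\inf\{\lambda>0:\Lambda'(\lambda)>a\}$. Then $\lambda\Lambda'(\lambda)-\Lambda(\lambda)$ tends to $\Lambda^*(a)$, and (7) follows. If $a>a_\infty$, there is nothing to prove. This establishes Theorem 4.1. □

*The Bayes strategy.* Work in standard coordinates, with the run $(0,t,\theta)$ and the pairs (c). Suppose $N\ne0$, and take $0<\lambda<\lambda_c$. By Lemma C.4, the Bayes strategy satisfies the hypothesis of Corollary 5.1(iii).

Put $Y_n=\min(\hat L_n,L_n-L_t)$. On $\Omega_n$, its exponential moments of order near $\lambda$ are bounded above by (10), and the moment of order $\lambda$ is bounded below by Corollary 5.1(iii). Lemma C.3 therefore gives (13), with $\hat L_n$ and $\hat\Lambda$ in place of $L_n'$ and $\Lambda$. The slope of $\hat\Lambda$ runs from $a_0$ to infinity on $(0,\lambda_c)$. So the first inequality in (8) holds for every $a>a_0$.

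For $0<\lambda\le\lambda_c$,

$$\Lambda(\lambda)=\lambda a_0+\frac{\lambda^2}2\sum_i\frac{N_{ii}}{1+\lambda r_i}\ \le\ \lambda a_0+\frac{\lambda^2}2\operatorname{tr}N\ <\ \hat\Lambda(\lambda).$$

When $a>a_0$, the supremum defining $\hat\Lambda^*(a)$ is attained at a positive $\lambda$. This gives the strict inequality in (8). Since $\hat\Lambda^*(a)\le\lambda_ca$, we also get $E_\theta e^{\lambda\hat L_n}\ge n^{(\lambda-\lambda_c)a-o(1)}$ for arbitrarily large $a$. This proves the assertion on moments.

For the normal limit, $N$ may be zero. Here $z_t=0$, and $A=O(|\lambda|)$ as $\lambda\to0$. So (9) and Corollary 5.1(ii) give, uniformly for small $|\lambda|$,

$$E_\theta\big[e^{\lambda(L_n-L_t)};\Omega_n\big]=(n/t)^{\hat\Lambda(\lambda)}\big(1+O(|\lambda|)+O(t^{-1/5})\big).$$

Take $\lambda=\beta/\sqrt{\log n}$, and let $t=t_n\to\infty$ with $\log t_n=o(\sqrt{\log n})$. Then $P_\theta(\Omega_n)\to1$. On $\Omega_n$, the moment generating function of $(L_n-L_t-a_0\log n)/\sqrt{\log n}$ tends to $\exp(\frac12\beta^2\operatorname{tr}N)$ for every real $\beta$.

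For the pair $(0,0)$ we have $P_\theta\le Q_\theta$ on $\Omega_\infty$. So, for each fixed $t$, Lemma C.4 shows that $\hat L_n-(L_n-L_t)$ is bounded, $P_\theta$-almost surely on $\Omega_\infty$. The probability of $\Omega_\infty$ tends to 1 as $t\to\infty$. If $t_n$ increases slowly enough, the difference is therefore $o(\sqrt{\log n})$ in probability. This establishes Theorem 4.2. □

## Appendix A

**Proof of Proposition 5.1:** Write $\delta=\delta_n$, $\epsilon=\theta_n-\theta$, $\psi=\psi_{\theta_n}(X_{n+1})$ and $B=B(X_{n+1})$. Let $E$ denote expectation under $P_\theta$ given $X^n$. On $\Omega_n$ we have $|\epsilon|\le\delta$, and always $1/n\le\delta^2$. Taylor's theorem and Lemma C.1 give

$$\psi=\xi+O(B\delta),\qquad E\psi=-\epsilon+O(\delta^2),\tag{14}$$

$$L_{n+1}-L_n=-\epsilon^T\zeta+O(B\delta^2),\qquad E(L_{n+1}-L_n)=\tfrac12\epsilon^TK\epsilon+O(\delta^3).$$

When $\chi_n=1$, the recursion gives exactly

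$$z_{n+1}^TAz_{n+1}-z_n^TAz_n=\epsilon^TA\epsilon+2\epsilon^TA\psi+\frac{\psi^TA\psi}{n+1}.\tag{15}$$

Define $T$ as $T_n$ is defined, but using the right side of (15) for all values of $X_{n+1}$. Then

$$T=\epsilon^T(A\xi-\lambda\zeta)+O(B^2\delta^2),$$

$$ET=\tfrac12\epsilon^T(\lambda K-A)\epsilon+\frac{\operatorname{tr}A\Gamma}{2n}+O(\delta^3),\qquad ET^2=\epsilon^T\operatorname{Cov}_\theta(A\xi-\lambda\zeta)\,\epsilon+O(\delta^3).$$

If $\chi_n=1$, then $B\delta\le1$. In that case $|T|\le CB\delta$ and $e^T=1+T+\frac12T^2+O(B^3\delta^3)$. Moreover $E[B^4(1-\chi_n)]=O(\delta^3)$, since $B$ has all moments. Therefore

$$E[e^{T_n}\chi_n]=1+\tfrac12\epsilon^T\mathcal R(\lambda,A)\epsilon+\frac{\operatorname{tr}A\Gamma}{2n}+O(\delta^3).$$

The left side is bounded away from zero, and the terms after the 1 are $O(\delta^2)$. Taking logarithms completes the proof, as $\delta^3=n^{-6/5}$. □

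For a stable pair it follows that, on $\Omega_n$, the conditional density $q_n$ of $X_{n+1}$ under $Q_\theta$ satisfies

$$q_n/p_\theta=\chi_n\big(1+O(B\delta_n)\big).\tag{16}$$

**Proof of Corollary 5.1:** (i) The logarithm of the normalizing constant at step $j$ is $\kappa/j+O(j^{-6/5})$. Summing over $t\le j<n$ gives (9). Inequality (10) follows because $z_n^TAz_n\ge0$, $|z_t|\le1$ and $\kappa\ge0$.

(ii) Put $w_n=\exp\{\frac12z_n^T(A'-A)z_n\}$. Apply Proposition 5.1 to $A'$ and to $A$, and divide. On $\Omega_n$ this gives

$$E_Q[w_{n+1}\mid X^n]\le w_n\exp\Big\{\frac{C-c|z_n|^2}{n}\Big\}\le\Big(1-\frac1n\Big)w_n+\frac{C'}n .$$

To check the second inequality, note that the exponential is at most $e^{-2/n}\le1-1/n$ if $c|z_n|^2\ge C+2$, while otherwise $w_n$ is bounded. Since $w_t$ is bounded, induction shows that $E_Q[w_{n+1};\Omega_n]$ is bounded.

Under $Q_\theta$, the event $\Omega_n\setminus\Omega_{n+1}$ requires $|z_{n+1}|>n^{1/10}$. So its probability is at most $Ce^{-cn^{1/5}}$. For the pair $(0,0)$ we have $P_\theta\le Q_\theta$ on $\Omega_n\cap\{\chi_n=1\}$, as laws of $X^{n+1}$. Since $P_\theta(\chi_n=0)=O(n^{-q})$, the assertion for $P_\theta$ follows.

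(iii) By (ii), $Q_\theta(\Omega_\infty)\ge3/4$ when $t$ is large. By (ii) and the hypothesis, there is a $b$ such that, for every $n$, the event

$$\Omega_n\cap\{S_n'\le bS_n,\ L_t\ge-b,\ |z_n|\le b\}$$

has $Q_\theta$-probability at least $1/2$. On this event $L_n'\ge L_n-L_t-b-\log b$. So (9) gives

$$e^{\lambda\min(L_n',\,L_n-L_t)}\ge c\,n^\kappa\,\frac{dQ_\theta}{dP_\theta}(X^n),$$

with $c>0$ independent of $n$. Integrate over the event with respect to $P_\theta$. □

## Appendix B

**Proof of Proposition 5.2:** We keep the notation of appendix A. For the pair (b), $A+\Gamma^{-1}=H$ and $\kappa+d/2=\frac12\operatorname{tr}H\Gamma$. By Proposition 5.1 and (15), on $\Omega_n\cap\{\chi_n=1\}$ we have $\Delta_{n+1}-\Delta_n=U_n+O(\delta^3)$, where

$$U_n=(f_\theta-f_{\theta_n})(X_{n+1})+\tfrac12\epsilon^TH\epsilon+\epsilon^TH\psi+\frac{\psi^TH\psi}{2(n+1)}-\frac{\operatorname{tr}H\Gamma}{2n}.$$

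The first term equals $-\epsilon^TH\xi+O(B\delta^2)$, and its mean is $\frac12\epsilon^TH\epsilon+O(\delta^3)$. By (14), the first order terms in $U_n$ cancel, so that $U_n=O(B^2\delta^2)$. Again by (14),

$$EU_n=\big(\tfrac12+\tfrac12-1\big)\epsilon^TH\epsilon+O(\delta^3)=O(\delta^3).$$

Lemma C.2 with $j=2$ shows that $\sum U_n$ converges, $Q_\theta$-almost surely on $\Omega_\infty$. Since $\sum\delta_n^3<\infty$, so does $\Delta_n$. □

## Appendix C

Assumptions 1, 2 and 3 are in force in this appendix. The first lemma collects the information identities.

**Lemma C.1:** We have $E_\theta s=E_\theta\zeta=0$, and

$$I=-E_\theta\nabla^2\log p_\theta,\qquad K=-E_\theta\nabla^2\log g_\theta,\qquad KI^{-1}K\le V\le K .$$

The matrices $I$, $K$ and $V$ are continuously differentiable in $\theta$.

**Proof:** Let $u_\eta(x)$ be continuous in $\eta$ and bounded by a multiple of a power of $B$. Then $E_\eta u_\eta$ is continuous, by Scheffé's theorem and truncation of $B$. If $\nabla u_\eta$ has the same two properties, Fubini's theorem along segments gives

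$$\nabla E_\eta u_\eta=E_\eta[\nabla u_\eta+u_\eta\nabla\log p_\eta].$$

This proves the differentiability. Taking $u=1$ and $u=s$ gives the identities for $s$ and $I$.

By (2) and Jensen's inequality, $E_\theta\log(g_\eta/g_\theta)$ is largest at $\eta=\theta$. Hence $E_\theta\zeta=0$, and taking $u=\zeta$ gives the identity for $K$. The matrix $V-KI^{-1}K$ is the covariance of $\zeta-KI^{-1}s$, so it is nonnegative.

Finally, let $y=\log(g_{\theta+\varepsilon v}/g_\theta)$. By (2),

$$E_\theta(e^y-1-y)\le-E_\theta y=\tfrac12\varepsilon^2v^TKv+O(\varepsilon^3).$$

Dividing by $\varepsilon^2$ and using Fatou's lemma gives $v^TVv\le v^TKv$. □

The second is a strong law under the tilted measures.

**Lemma C.2:** Let $Q_\theta$ belong to a stable pair, and let $j\in\{0,1,2\}$. Let $U_n$ be functions of $X^{n+1}$ such that, on $\Omega_n$,

$$|U_n|\le CB(X_{n+1})^2\delta_n^j,\qquad E_\theta[U_n\mid X^n]=O(\delta_n^{j+1}).$$

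Then, $Q_\theta$-almost surely on $\Omega_\infty$, the sum $\sum_{t\le i<n}U_i$ is $O(n^{3/5})$ if $j=0$, is $O(n^{1/5})$ if $j=1$, and converges if $j=2$.

**Proof:** By (16), the conditional mean of $U_n1_{\Omega_n}$ under $Q_\theta$ is $O(\delta_n^{j+1})$. These means have sums of the stated orders. The conditional variances are $O(\delta_n^{2j})$. After division by $n^{6/5}$, $n^{2/5}$ and 1 respectively, they are summable. The martingale convergence theorem and Kronecker's lemma handle the centred sums. □

The third is the usual tilting step in the Gärtner-Ellis theorem, see Dembo and Zeitouni [9].

**Lemma C.3:** Let $Y_n$ be random variables and $\mathcal E_n$ events. Suppose that $E[e^{\beta Y_n};\mathcal E_n]\le n^{\Phi(\beta)+o(1)}$ for $\beta$ near some $\lambda>0$, with equality at $\beta=\lambda$. If $\Phi$ is differentiable at $\lambda$, then for $a<\Phi'(\lambda)$,

$$P(Y_n\ge a\log n)\ge n^{\Phi(\lambda)-\lambda\Phi'(\lambda)-o(1)}.$$

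**Proof:** Let $\tilde P_n$ have density proportional to $e^{\lambda Y_n}1_{\mathcal E_n}$. Markov's inequality, with small exponents of either sign, shows that $Y_n/\log n\to\Phi'(\lambda)$ in $\tilde P_n$-probability. Hence the event $|Y_n/\log n-\Phi'(\lambda)|\le\varepsilon$ has $P$-probability at least $n^{\Phi(\lambda)-\lambda\Phi'(\lambda)-\lambda\varepsilon-o(1)}$. Let $\varepsilon\to0$. □

The last lemma says that the Bayes strategy follows the run with $\mu=0$, even under the tilted measures.

**Lemma C.4:** Let assumption 4 hold at $\theta$, and let $Q_\theta$ belong to a stable pair for the run $(0,t,\theta)$. Then $\log(\hat S_n/S_n)$ is bounded, $Q_\theta$-almost surely on $\Omega_\infty$.

**Proof:** We use standard coordinates. The estimates below hold $Q_\theta$-almost surely on $\Omega_\infty$, for large $n$, with constants that may depend on the sample sequence.

First we locate the posterior. Let $l_n$ be the log likelihood. Apply Lemma C.2 with $j=0$ to $\nabla^2\log p_\theta+\mathbf 1$ and to $B-E_\theta B$. This gives

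$$\nabla^2l_n(\theta')=-n\mathbf 1+O\big(n^{3/5}+n|\theta'-\theta|\big),\qquad\theta'\in\mathcal N.$$

The increment of $n(\theta_n-\theta)-\nabla l_n(\theta)$ is $\epsilon+\psi-\xi$. By (14) and Lemma C.2 with $j=1$, this quantity is $O(n^{1/5})$. Combining the two estimates gives $\nabla l_n(\theta_n)=O(n^{1/5})$, and so

$$l_n(\theta_n+u)-l_n(\theta_n)=-\frac n2|u|^2+O\big(n^{1/5}|u|+n^{3/5}|u|^2+n|u|^3\big).\tag{17}$$

On $|u|\le\delta_n$, the remainder in (17) tends to zero uniformly and is $O(n^{-3/10}(1+\sqrt n|u|)^3)$. The prior density is positive and Lipschitz. So this ball contributes at least $cn^{-d/2}e^{l_n(\theta_n)}$ to the marginal density, and the posterior restricted to it gives $u$ a mean of order $n^{-4/5}=\delta_n^2$.

On the rest of a small fixed ball about $\theta$, the right side of (17) is at most $-n|u|^2/4\le-n^{1/5}/4$.

Outside that ball we use assumption 4. By (16), $dQ_\theta/dP_\theta\le\exp(Cn^{7/10})$ on $\Omega_n$. The Borel-Cantelli lemma then shows that the outer contribution is eventually at most $e^{-cn+l_n(\theta)}$. Also $l_n(\theta)\le l_n(\theta_n)+o(1)$, by (17). Altogether, the posterior mass $\pi_n$ of $\{|u|>\delta_n\}$ is $O(\delta_n^4)$.

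Next we compare densities. Write $p=p_{\theta_n}$, and let $\tilde p$ be the predictive density of the restricted posterior. Where $\chi_n=1$, Taylor's theorem gives $\tilde p/p=1+O(B^2\delta_n^2)$. The set where $\chi_n=0$ has mass $O(\delta_n^4)$ under both $p$ and $\tilde p$. Also $\hat p_n\ge(1-\pi_n)\tilde p$, so that $\int|\hat p_n-\tilde p|\le2\pi_n$. Together with (16), these facts yield

$$\big\|\sqrt{\hat p_n}-\sqrt p\,\big\|_2=O(\delta_n^2),\qquad\int\frac{(q_n-p)^2}{p}=O(\delta_n^2),\qquad\int\frac{(q_n-\hat p_n)^2}{\hat p_n}=O(\delta_n^2).\tag{18}$$

For the last estimate, the integral is at most $(1-\pi_n)^{-1}\int q_n^2/\tilde p-1$.

Finally we compare payoffs. Let $h=\hat g_n/g_{\theta_n}$. By (2), $\int ph\le1$ and $\int\hat p_n/h\le1$. Expanding the square gives

$$\big\|\sqrt{ph}-\sqrt{\hat p_n/h}\,\big\|_2\le\big\|\sqrt p-\sqrt{\hat p_n}\,\big\|_2 .$$

The difference between the functions inside these two norms is

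$$\sqrt p\,(h^{1/2}-1)+\sqrt{\hat p_n}\,(1-h^{-1/2}).$$

Its two terms have the same sign, so each has norm $O(\delta_n^2)$. By (18) and the Cauchy-Schwarz inequality,

$$\int h^{1/2}q_n=\int h^{1/2}p+\int(h^{1/2}-1)(q_n-p)\le1+O(\delta_n^3).$$

The same argument, with $\hat p_n$ in place of $p$, gives $\int h^{-1/2}q_n\le1+O(\delta_n^3)$.

These are the conditional means of the daily factors of $(\hat S_n/S_n)^{\pm1/2}$. They are finite on $\Omega_n$ for every $n\ge t$, because $q_n/p$ and $q_n/\hat p_n$ are bounded functions of $X_{n+1}$. Start either process at time $t$, stop it when $\Omega_n$ first fails, and divide it by the product of its conditional means. The result is a nonnegative martingale, which is almost surely bounded. Since $\sum\delta_n^3<\infty$, the products are bounded above on $\Omega_\infty$. So both $\hat S_n/S_n$ and its reciprocal are bounded there. □

## References

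[1] P. H. Algoet and T. M. Cover, "Asymptotic optimality and asymptotic equipartition properties of log-optimum investment," *Ann. Probab.*, vol. 16, pp. 876-898, 1988.

[2] A. R. Barron and T. M. Cover, "A bound on the financial value of information," *IEEE Trans. Inform. Theory*, vol. 34, pp. 1097-1100, 1988.

[3] G. Bouchard and B. Triggs, "The trade-off between generative and discriminative classifiers," in *Proc. COMPSTAT*, 2004.

[4] S. Browne and W. Whitt, "Portfolio choice and the Bayesian Kelly criterion," *Adv. Appl. Probab.*, vol. 28, pp. 1145-1176, 1996.

[5] B. S. Clarke and A. R. Barron, "Information theoretic asymptotics of Bayes methods," manuscript, University of Illinois; published in revised form in *IEEE Trans. Inform. Theory*, vol. 36, pp. 453-471, 1990. Statement numbers refer to the manuscript.

[6] T. M. Cover, "Universal portfolios," *Math. Finance*, vol. 1, pp. 1-29, 1991.

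[7] T. M. Cover and E. Ordentlich, "Universal portfolios with side information," *IEEE Trans. Inform. Theory*, vol. 42, pp. 348-363, 1996.

[8] A. P. Dawid, "Statistical theory: the prequential approach," *J. Roy. Statist. Soc. A*, vol. 147, pp. 278-292, 1984.

[9] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.

[10] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595, 2021.

[11] E. Fong, C. Holmes and S. G. Walker, "Martingale posterior distributions," *J. Roy. Statist. Soc. B*, vol. 85, pp. 1357-1391, 2023.

[12] M. Frey, J. H. Manton and J. Zhu, "Online prediction of stochastic sequences with high probability regret bounds," arXiv:2602.16236, 2026.

[13] P. Grünwald and S. de Rooij, "Asymptotic log-loss of prequential maximum likelihood codes," in *Proc. COLT*, 2005. (A variance ratio of the form $a_\infty$ appears there as the mean regret coefficient of plug-in codes.)

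[14] H. Hata, H. Nagai and S.-J. Sheu, "Asymptotics of the probability minimizing a 'down-side' risk," *Ann. Appl. Probab.*, vol. 20, pp. 52-89, 2010.

[15] M. Hayashi, "Universal channel coding for general output alphabet," *IEEE Trans. Inform. Theory*, vol. 65, pp. 302-321, 2019.

[16] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, vol. 35, pp. 917-926, 1956.

[17] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. 30, pp. 629-636, 1984.

[18] D. J. Sakrison, "Efficient recursive estimation; application to estimating the parameters of a covariance function," *Int. J. Engng. Sci.*, vol. 3, pp. 461-483, 1965.

[19] L. Schwartz, "On Bayes procedures," *Z. Wahrsch. Verw. Gebiete*, vol. 4, pp. 10-26, 1965.

[20] P. Whittle, "Risk-sensitive linear/quadratic/Gaussian control," *Adv. Appl. Probab.*, vol. 13, pp. 764-777, 1981.

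[21] S. Yagli, Y. Altuğ and S. Verdú, "Minimax Rényi redundancy," *IEEE Trans. Inform. Theory*, vol. 64, pp. 3715-3733, 2018.
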